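# The Statistical Price of Removing Class Collisions in Supervised Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Contrastive Representation Learning (CRL) builds tuples from a pool of $N$ labeled points and uses the labels to keep the anchor's class out of its $k$ negatives. Known sample complexity bounds multiply the complexity $d$ of the hypothesis class by at least $k$, and they get worse when classes are numerous or collisions are frequent. We reduce this factor to $1+k\|\rho\|_2^2$, where $\rho$ is the class distribution. This is one plus the expected number of collisions that the labels remove from a tuple. The bound holds for the logistic, hinge and top-1 losses, and is attained by appending one coordinate to the usual empirical minimizer. For the top-1 loss we prove a matching lower bound against all learners. Up to a lower-order term, the two results determine the minimax excess risk at every sample size and for every class distribution without a majority class. With $R$ balanced classes the rate is $\sqrt{(1+k/R)\,d/N}$, so its leading term improves as classes are added.

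## 1. Introduction

A contrastive learner looks for a representation under which an anchor is more similar to a point of its own class than to $k$ negative samples. A negative that shares the anchor's class is called a *collision*. Supervised methods use labels to exclude collisions (Sohn, 2016; Khosla et al., 2020), and they form all their tuples from one pool of labeled data. The basic statistical question is how large this pool must be, as a function of $k$ and of the class distribution $\rho$.

Hieu and Ledent (2025; 2026) gave three kinds of answers, each a multiple of the complexity of the hypothesis class. For their class-wise U-statistic, the multiple is at most of order $\max(R,k)$, where $R$ is the number of classes. For a debiased estimator of a surrogate risk it is $k(1-\tau)^{-2}$, where $\tau$ is the probability of at least one collision. For an exactly debiased estimator it is $k(1-\rho_{\max})^{-2k}$. None of these falls below order $k$, which reflects the fact that the pool contains about $N/k$ disjoint tuples. None comes with a lower bound, so it has remained unclear which feature of $\rho$ makes learning hard.

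We show that the relevant feature is the *expected number* of collisions. An anchor of class $r$ would meet $k\rho_r$ collisions on average if labels were ignored, and class $r$ contributes to the excess risk with weight $1+k\rho_r$. The reason is as follows. A few rare inputs can spoil many tuples by acting as hard negatives. An input that spoils tuples of many classes can safely be demoted. An input that spoils tuples of a single class may instead be a typical member of that class. To decide, the learner must estimate contamination rates of order $1/k$, and this cost cannot be avoided.

## 2. Related Work

**Generalization with i.i.d. Tuples:** Arora et al. (2019) introduced the latent class model, and Lei et al. (2023) and Whiteley (2026) refined the dependence on $k$. Alon et al. (2024) and Arvanitakis et al. (2026) study optimal sample sizes for triplets. These works count tuples, each of which uses $k+2$ fresh points. Li et al. (2026) study the limit of infinitely many negatives. Their negatives are either drawn afresh for each anchor or shared without regard to labels.

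**Generalization from a Labeled Pool:** U-statistic analyses of ranking and similarity learning include Clémençon et al. (2008) and Vogel et al. (2018). The closest works are Hieu and Ledent (2025; 2026). We use their risk and their estimator $U_N^{\mathrm{hl}}$. We also adopt their idea of proving concentration jointly across classes.

**Class Collisions:** Chuang et al. (2020) correct for collisions without labels. Ash et al. (2022) and Awasthi et al. (2022) study how collisions affect downstream classification. Our subject is the sample size needed once collisions are excluded.

**Hubness and Proof Techniques:** Points that are near neighbors of many queries are known as hubs (Radovanović et al., 2010). Demoting them with a bank of reference queries is established practice in retrieval (Dinu et al., 2015; Bogolin et al., 2022), and our correction is of this kind. Deleting influential points to obtain a stable statistic is familiar from random graphs (Janson and Ruciński, 2004) and node privacy (Kasiviswanathan et al., 2013). We also use submodular convolution (Lovász, 1983), monotone dependence of submodular minimizers on parameters (Topkis, 1978), and replace-one stability (Bousquet and Elisseeff, 2002). Our lower bound applies the method of Assouad (1983) to a problem resembling Neyman–Pearson classification (Scott and Nowak, 2005).

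## 3. Preliminaries

### 3.1 Definitions and Notations

A labeled point $(X,Y)\sim P$ has $Y\sim\rho$ on $[R]$ and $X\sim\mathcal D_Y$. The pool $S$ consists of $N$ independent labeled points. Put $\bar{\mathcal D}=\sum_r\rho_r\mathcal D_r$ and $\bar{\mathcal D}_r=(1-\rho_r)^{-1}\sum_{y\ne r}\rho_y\mathcal D_y$. **Throughout, $k\ge2$ and $\rho_{\max}\le\frac12$.** The letter $C$ denotes universal constants, and suprema are assumed measurable.

**Definition 3.1 (Collision-free Risk).** The margin of a representation $f$ is $v_f(x,x^+,z)=f(x)^\top[f(x^+)-f(z)]$. Its risk is
$$\mathrm L_\phi(f)=\mathbb E\,\phi\big(v_f(X,X^+,X_1^-),\dots,v_f(X,X^+,X_k^-)\big),$$
where $r\sim\rho$ and, independently given $r$, $X,X^+\sim\mathcal D_r$ and $X_i^-\sim\bar{\mathcal D}_r$.

We assume $|v_f|\le\Gamma$ for all $f$ in the hypothesis class $\mathcal F$, and consider three losses. Each is bounded by $\mathcal B$ on $\mathcal F$. The constant $T$ is used in Section 4.1.

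| Loss | $\phi(\mathbf v)$ | $\mathcal B$ | $T$ |
|---|---|---|---|
| Logistic | $\ln(1+\sum_ie^{-v_i})$ | $1+\Gamma+\ln k$ | $\mathcal B$ |
| Hinge | $\max_i(1-v_i)_+$ | $1+\Gamma$ | $\mathcal B$ |
| Top-1 | $1-\mathbf 1\{\min_iv_i\ge0\}/(1+\#\{i:v_i=0\})$ | $1$ | $1+\Gamma$ |

The top-1 loss is the probability that the positive is not ranked first when ties are broken at random.

Let $\widehat\rho_r$ be the frequency of class $r$ in $S$. Let $U_{\Theta_r}(f)$ be the average loss over all tuples of distinct sample points whose anchor and positive lie in class $r$ and whose negatives lie outside it. An empty average is zero. The estimator of Hieu and Ledent (2025) is $U_N^{\mathrm{hl}}(f)=\sum_r\widehat\rho_rU_{\Theta_r}(f)$. Conditioning on which points have label $r$ shows that
$$\mathbb E\,U_N^{\mathrm{hl}}(f)\le\mathrm L_\phi(f).\tag{1}$$

**Definition 3.2 (Margin Entropy).** The class $\mathcal F$ has entropy at most $d\ge1$ at scale $\eta$ if every set of at most $2N$ inputs admits a subclass $\mathcal F_0\subseteq\mathcal F$ of size at most $e^d$ with the following property. Each $f\in\mathcal F$ has a representative $f_0\in\mathcal F_0$ with $|v_f-v_{f_0}|\le\eta$ on all triples from the set. For the top-1 loss we instead require equal signs in $\{-,0,+\}$, and put $\eta=0$.

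A finite class has entropy at most $\max(1,\ln|\mathcal F|)$. A Lipschitz model with $W$ bounded parameters has entropy $\widetilde{\mathcal O}(W)$ at scale $1/N$. This is also the order of the parameter-counting bound on the squared complexity $\mathfrak C_N^2(\mathcal H)$ in Hieu and Ledent (2026).

**Definition 3.3 (Collision Rate).** Put $\kappa=1+k\|\rho\|_2^2$ and
$$\mathcal E_\rho=\inf_{A>0}\Big\{\frac{Ad}{N}+\sum_{r=1}^R\rho_r\min\Big(1,\frac{1+k\rho_r}{A}\Big)\Big\}.$$

The sum lies between $\min(1,1/A)$ and $\min(1,\kappa/A)$, so
$$\min\big(1,2\sqrt{d/N}\big)\le\mathcal E_\rho\le\min\big(1,2\sqrt{\kappa d/N}\big).\tag{2}$$
Moreover, $\mathcal E_\rho\ge\sqrt{\kappa d/N}$ once $N\ge d(1+k\rho_{\max})^2/\kappa$. Indeed, both terms then equal $\sqrt{\kappa d/N}$ at $A=\sqrt{\kappa N/d}$, and they are monotone in opposite directions.

### 3.2 Contributions

(i) We give a learner whose excess risk is $\mathcal O(\mathcal B\,\mathcal E_\rho)$ plus lower-order terms, for all three losses. It does not need to know $\rho$ or $d$. The bound is linear in the range of the scores.

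(ii) We prove that, for each $\rho$, every learner has worst-case top-1 excess risk $\Omega(\mathcal E_\rho)$, even if it knows $\rho$.

(iii) For the logistic and hinge losses with balanced classes, we prove that order $dk/R$ points are necessary at constant accuracy.

**Table 1.** The factor multiplying the complexity of the hypothesis class in the sample complexity. Constants, logarithms and terms independent of that complexity are omitted, and $\tau=1-\sum_r\rho_r(1-\rho_r)^k$.

| Reference | Method | General $\rho$ | Balanced classes |
|---|---|---|---|
| Hieu and Ledent (2025) | $U_N^{\mathrm{hl}}$ | $\max(\rho_{\min}^{-1},k)$ | $\max(R,k)$ |
| Hieu and Ledent (2026) | $U_N^{\mathrm{hl}}$ | at most $\max(R,k)$ | $\max(R,k)$ |
| Hieu and Ledent (2026) | Debiasing, surrogate risk | $k(1-\tau)^{-2}$ | $ke^{\Theta(k/R)}$ |
| Hieu and Ledent (2026) | Exact debiasing | $k(1-\rho_{\max})^{-2k}$ | $ke^{\Theta(k/R)}$ |
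| Theorem 4.1 | $U_N^{\mathrm{hl}}$ with correction | $1+k\sum_r\rho_r^2$ | $1+k/R$ |
| Theorem 4.2 | Lower bound (top-1, small error) | $1+k\sum_r\rho_r^2$ | $1+k/R$ |

## 4. Main Results

### 4.1 Upper Bound for Every Class Distribution

For a set $H$ of inputs, define the corrected representation
$$f^H(x)=\Big(f(x),\ \sqrt T\,\big(2-\mathbf 1_H(x)\big)\Big).$$
The added coordinate takes two values. It moves the points of $H$ to the bottom of every anchor's ranking. The procedure in Appendix A.2 constructs $H$ from $f$ and a fresh *calibration sample* of $10m$ labeled points, using $\mathcal O(\ln k)$ submodular minimizations.

**Theorem 4.1 (cf. Appendix D.1).** *Let $\phi$ be the logistic, hinge or top-1 loss. Let $\mathcal F$ have entropy at most $d$ at scale $\eta$, and let $10k\le m\le N/4$. Let $\widehat f\in\mathcal F$ depend on $S$ in any way, and let $H$ be the set constructed for $\widehat f$. Then*
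$$\mathbb E\,\mathrm L_\phi(\widehat f^H)\le\mathbb E\,U_N^{\mathrm{hl}}(\widehat f)+2\eta+C\mathcal B\Big[\mathcal E_\rho+\frac1{\sqrt m}+\frac{(R+k)\ln m}{m}\Big].$$
*If $\widehat f$ minimizes $U_N^{\mathrm{hl}}$, the first term on the right is at most $\inf_{f\in\mathcal F}\mathrm L_\phi(f)$.*

By (2), excess risk $\mathcal B\epsilon+2\eta$ is therefore reached with
$$\mathcal O\Big(\frac{(1+k\|\rho\|_2^2)\,d}{\epsilon^2}\Big)+\widetilde{\mathcal O}\Big(\frac{R+k}{\epsilon}\Big)$$
labeled points. The calibration sample needed for this does not grow with $d$. The theorem concerns $\widehat f^H$, which need not belong to $\mathcal F$. It does not bound the two-sided deviation $\sup_f|U_N^{\mathrm{hl}}(f)-\mathrm L_\phi(f)|$.

### 4.2 Matching Lower Bounds

In this section a learner may be randomized, may know $\rho$ and $\mathcal F$, and may output any representation in any dimension.

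**Theorem 4.2 (cf. Appendix D.2).** *Let $\phi$ be the top-1 loss. For every $\rho$ and all integers $d,N\ge1$, there is a class $\mathcal F$ of at most $2^d$ representations on a finite input space with the following property. For every learner $\widetilde f$ using $N$ labeled points, some choice of $\mathcal D_1,\dots,\mathcal D_R$ gives*
$$\mathbb E\,\mathrm L_\phi(\widetilde f)-\min_{f\in\mathcal F}\mathrm L_\phi(f)\ge10^{-6}\,\mathcal E_\rho.$$

Define the minimax top-1 excess risk by
$$\mathfrak M_\rho=\sup_{|\mathcal F|\le2^d}\ \inf_{\widetilde f}\ \sup_{\mathcal D_1,\dots,\mathcal D_R}\Big[\mathbb E\,\mathrm L_\phi(\widetilde f)-\min_{f\in\mathcal F}\mathrm L_\phi(f)\Big].$$
Here $\mathcal F$ ranges over classes of bounded representations on arbitrary input spaces, and the learner has $N\ge2$ points in total.

**Corollary 4.3 (Minimax Rate).** *For every $\rho$,*
$$10^{-6}\,\mathcal E_\rho\le\mathfrak M_\rho\le C\Big[\mathcal E_\rho+\frac{(R+k)\ln N}{N}\Big].$$
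*If $d\ge(R+k)\ln(2d)$, then $\mathfrak M_\rho\asymp\mathcal E_\rho$ for all $N$, with universal constants.*

The last condition says, roughly, that the model has more parameters than there are classes and negatives. The next result shows that collisions are also costly for the convex losses.

**Theorem 4.4 (cf. Appendix D.3).** *Let $\phi$ be the logistic or hinge loss, and let $\rho$ be uniform. There is a universal $C_0$ such that the following holds whenever $d\ge C_0$ is an integer, $k\ge C_0R\ln k$ and $N\le dk/(C_0R)$. For some class of $2^d$ representations with $\Gamma=4\ln(100k)$, every learner has expected excess risk at least $1/10$ for some $\mathcal D_1,\dots,\mathcal D_R$.*

In that setting, Theorem 4.1 gives excess risk below $1/10$ with $\widetilde{\mathcal O}(dk/R+k)$ points.

**Example 4.1 (Many Small Classes).** If $\rho_{\max}\le1/k$, then $\kappa\le2$ and $\mathcal E_\rho\asymp\min(1,\sqrt{d/N})$. The leading term does not depend on $k$, $R$ or the shape of the tail.

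**Example 4.2 (Balanced Classes).** Here $\mathcal E_\rho=\min\big(1,2\sqrt{(1+k/R)d/N}\big)$. The leading term of the sample complexity falls from $kd/\epsilon^2$ to $d/\epsilon^2$ as $R$ grows from $2$ to $k$.

**Example 4.3 (One Dominant Class).** If $\rho_{\max}=\frac12$, that class alone gives $\mathcal E_\rho\ge\min(\frac12,\sqrt{kd/N})$. The full factor $k$ is then necessary. If all other classes are tiny and $k$ is large, then $\tau\approx\frac12$. The same value of $\tau$ arises for about $k/\ln2$ balanced classes, where the factor is constant. Thus $\tau$ does not determine the rate.

## 5. Conclusion

Excluding collisions makes the negative distribution depend on the anchor's class. We have quantified the statistical cost of this dependence. It is linear in the expected number of collisions removed, and it is a constant factor when no class has probability above $1/k$.

Our bounds hold in expectation and assume $\rho_{\max}\le\frac12$. We do not claim that the additive term $(R+k)\ln N/N$ is optimal. For the logistic and hinge losses our lower bound is at constant accuracy, so faster rates in $\epsilon$ are not ruled out.

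---

## A. Auxiliary Risks

### A.1 A Concave Extension of the Loss

For any number $j\ge0$ of negatives, each loss can be written as
$$\phi(v_1,\dots,v_j)=\int\Big[1-\prod_{i=1}^j\big(1-g_t(v_i)\big)\Big]\nu(t)\,dt,\tag{3}$$
with $g_t\in[0,1]$ on the support of $\nu$, as follows.

| Loss | $g_t(v)$ | $\nu(t)$ |
|---|---|---|
| Logistic | $1-\exp(-e^{-v-t})$ | $\exp(-e^{-t})$ |
| Hinge | $\mathbf 1\{v+t<1\}$ | $\mathbf 1\{t>0\}$ |
| Top-1 | $\mathbf 1\{v<0\}+t\,\mathbf 1\{v=0\}$ | $\mathbf 1\{0\le t\le1\}$ |

The first row is Frullani's identity $\ln(1+x)=\int_0^\infty(1-e^{-ux})e^{-u}\,du/u$ with $u=e^{-t}$. The other rows follow by direct integration. By (3), adding a negative with margin $v$ increases the loss by an amount in $[0,\phi(v)]$.

A *query* is a triple $q=(x,x^+,r)$ consisting of an anchor, a positive and their class. Let $Q$ be its law in Definition 3.1. We write $\xi=(z,y)$ for a labeled point, and also allow a dummy label $y=0$ that belongs to no class.

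Let $\omega(p)=1-(1-p)_+^k$. This function is increasing, concave and continuously differentiable on $[0,\infty)$. For $f\in\mathcal F$, a weight $c>0$ and a finite measure $\mu$ on labeled points, define
$$p_t(q,\mu)=\int\mathbf 1\{y\ne r\}\,g_t\big(v_f(x,x^+,z)\big)\,d\mu(z,y),$$
$$\Phi^c(q,\mu)=\int\omega\big(cp_t(q,\mu)\big)\nu(t)\,dt,\qquad\psi^c(q,\xi\mid\mu)=\int\omega'\big(cp_t(q,\mu)\big)\,cp_t(q,\delta_\xi)\,\nu(t)\,dt.$$
The *influence* $\psi^c$ is the derivative of $\Phi^c$ in the direction $\delta_\xi$.

Suppose that the restriction of $c\mu$ to $\{y\ne r\}$ has mass at most one. Fill each of $k$ slots independently from this measure, leaving it empty with the remaining probability. By (3), $\Phi^c(q,\mu)$ is the resulting expected loss, so it is at most $\mathcal B$.

**Lemma A.1.** *The following hold.*

*(a) $\Phi^c(q,\cdot)$ is increasing and concave, and*
$$\Phi^c(q,\mu')\le\Phi^c(q,\mu)+\int\psi^c(q,\cdot\mid\mu)\,d(\mu'-\mu).$$
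*In particular, $\int\psi^c(q,\cdot\mid\mu)\,d\mu\le\Phi^c(q,\mu)$.*

*(b) $\Phi^c\le\max(1,c/c')\Phi^{c'}$. If $\mu$ has mass at most one and $c,c'\in[1,2]$, then $\Phi^c\le c\mathcal B$ and $|\Phi^c-\Phi^{c'}|\le\mathcal B|c-c'|$.*

*(c) For $c\le2$ we have $0\le\psi^c\le2k\mathcal B$. If also $\mu'\le\mu+\delta_{\xi'}/m$ for some $\xi'$, then*
$$\psi^c(q,\xi\mid\mu')\ge(1-4k/m)\,\psi^c(q,\xi\mid\mu)-12\mathcal B/m.$$

*(d) Let $f_0$ represent $f$, as in Definition 3.2, on a set containing $x$, $x^+$ and the inputs in the support of $\mu$. Replacing $f$ by $f_0$ changes $\Phi^c(q,\mu)$ by at most $\eta$.*

*Proof.* Part (a) follows from the monotonicity and concavity of $\omega$. Its last claim is the case $\mu'=0$.

Part (b) follows from $\omega(bp)\le\max(1,b)\,\omega(p)$ and $\Phi^1\le\mathcal B$.

For (c), the upper bound uses $\omega'\le k$ and $\int cp_t(q,\delta_\xi)\nu(t)\,dt\le2\mathcal B$. Next, $|\omega''(p)|\le2k\,\omega'(p)$ for $p\le\frac12$, and $|\omega''(p)|\le k(k-1)2^{2-k}\le3$ for $p>\frac12$, with right derivatives where needed. Since $\omega'$ is convex and decreasing, every $p'\le p+2/m$ satisfies
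$$\omega'(p')\ge\omega'(p)-\tfrac2m\big(2k\,\omega'(p)+3\big).$$
Integrating against $cp_t(q,\delta_\xi)\nu(t)$ proves the claim.

Part (d) is immediate for the top-1 loss. For the other losses, $g_t(v)$ is a decreasing function of $v+t$, and $\nu$ increases from $0$ to $1$. Since $0\le\omega\le1$, shifting $t$ bounds the change by $\int[\nu(t+\eta)-\nu(t)]\,dt=\eta$. ∎

### A.2 Construction

**Pairing.** Take two independent samples from $P$, called the anchors and the reservoir. Pair the $j$-th anchor of class $r$ with the $j$-th reservoir point of class $r$. In the analysis we extend the reservoir by infinitely many *virtual* draws from each $\mathcal D_r$, so that every anchor is paired. Conditioning on all labels shows that the resulting queries are i.i.d. from $Q$.

Split the calibration sample into four parts of sizes $m$, $2m$, $6m$ and $m$.

**Step 1 (Levels).** Let $m_r$ be the count of class $r$ in the first part. Call $r$ *frequent* if $m_r\ge h:=\lceil\log_2m\rceil$. Put
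$$c_r=\frac1{1-\min(m_r/m,\frac12)},\qquad a_r=\text{the least power of two that is at least }1+\frac{4km_r}{m}.$$
For $a=1,2,4,\dots$, the *level* $\mathcal C_a$ is the set of frequent classes with $a_r=a$. Since $a_r\le10k$, at most $1+\log_2(10k)$ levels are nonempty. For a query of class $r$, write
$$\Phi_a=\mathbf 1\{r\in\mathcal C_a\}\,\Phi^{c_r},\qquad\psi_a=\mathbf 1\{r\in\mathcal C_a\}\,\psi^{c_r}.$$

**Step 2 (Queries).** Pair the second part with the third to obtain $q_1,\dots,q_{2m}$. If an anchor of a frequent class has no real partner, stop and return $H=\emptyset$. Partners of the other anchors are never used.

**Step 3 (Trimming).** A *dataset of size $n$* is a list $Z=(q_1,\dots,q_n;\xi_1,\dots,\xi_n)$ of queries and negatives. For $K\subseteq[n]$, put
$$\mu_K=\frac1n\sum_{j\in K}\delta_{\xi_j},\qquad G_a(K)=\frac1n\sum_{i=1}^n\Phi_a(q_i,\mu_K).$$
The *trimming problem at price $\lambda$* is
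$$\min_{K\subseteq[n]}\Big\{G_a(K)+\lambda\,\frac{n-|K|}{n}\Big\}.\tag{4}$$
The function $G_a$ is increasing and submodular, because it is a mixture of increasing concave functions of nonnegative sums. Hence the minimizers of (4) are closed under union, and there is a largest one.

Let $Z$ consist of $q_1,\dots,q_m$ and the fourth part. Put $\beta=1+10k/m$ and $s_*=\lfloor m/(10k)\rfloor$, and draw $s$ uniformly from $\{1,\dots,s_*\}$. For each nonempty level, let $K_a$ be the largest minimizer at price $24\mathcal Ba\beta^s$.

**Step 4 (Demotion).** Return $H=\bigcup_aH_a$, where
$$H_a=\Big\{z:\ \frac1m\sum_{i=m+1}^{2m}\psi_a\big(q_i,(z,0)\mid\mu_{K_a}\big)\ge12\mathcal Ba\Big\}.$$
Testing whether $z\in H$ does not require the label of $z$.

For the analysis, define the *trimmed risk* $V_a(f;Z)$ as the value of (4) at price $66\mathcal Ba$. Let $J_{a,n}(f)$ be its expectation over $Z\sim Q^{\otimes n}\otimes P^{\otimes n}$, with the first part held fixed. Put $c_r^*=1/(1-\rho_r)$.

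**Lemma A.2.** *The following hold.*

*(a) With probability at least $1-R/m$, every frequent class satisfies $k\rho_r\le a_r$.*

*(b) Step 2 stops with probability at most $R/m$.*

*(c) The classes that are not frequent have expected total probability at most $Rh/m$.*

*(d) $\mathbb E|c_r-c_r^*|\le2/\sqrt m$ and $\mathbb Ea_r\le8(1+k\rho_r)$.*

*Proof.* (a) A violation at $r$ requires $h\le m_r<m\rho_r/4$. This is impossible if $m\rho_r\le4h$. Otherwise its probability is at most $4^{m\rho_r/4}\,\mathbb E4^{-m_r}\le e^{-0.4m\rho_r}\le1/m$.

(b) Let $m_r'$ and $m_r''$ be the counts of class $r$ in the second and third parts. Then
$$\mathbb P(m_r\ge h,\ m_r'>m_r'')\le\mathbb E\,2^{m_r-h+m_r'-m_r''}=2^{-h}(1+\rho_r)^{3m}(1-\rho_r/2)^{6m}\le1/m.$$

(c) Sum the identity $\rho_r\mathbb P(m_r=j)=\frac{j+1}{m+1}\mathbb P(\mathrm{Bin}(m+1,\rho_r)=j+1)$ over $j<h$ and over $r$.

(d) Use $|c_r-c_r^*|\le4|m_r/m-\rho_r|$ and $a_r\le2+8km_r/m$. ∎

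### A.3 Discussion of the Proofs

A single negative can change the empirical risk by about $\mathcal Bk/n$. It changes the trimmed risk of level $a$ by at most $66\mathcal Ba/n$, because it can be deleted at that price. The trimmed risk therefore concentrates at the desired rate, and up to small errors it lies below $U_N^{\mathrm{hl}}$ (Appendix C).

Trimming, however, sees the labels of the negatives and applies only to the sample. Appendix B shows that a rule on unlabeled inputs does as well. The label of a point changes its influence on level $a$ by at most $2\mathcal Ba$. A price proportional to $a\approx1+k\rho_r$ is therefore large enough for the label to be ignored. This is where the class distribution enters the rate.

## B. Bridging the Corrected Risk and the Trimmed Risk

Let $P_{H^c}$ denote the restriction of $P$ to $\{z\notin H\}$.

**Lemma B.1.** *For every $f\in\mathcal F$ and every $H$, we have $\mathrm L_\phi(f^H)\le3\mathcal B$ and*
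$$\mathrm L_\phi(f^H)\le\mathbb E_{q\sim Q}\,\Phi^{c_r^*}(q,P_{H^c})+4\mathcal B\,\bar{\mathcal D}(H).$$

*Proof.* The new margin is
$$v_{f^H}=v_f+T\big(2-\mathbf 1_H(x)\big)\big(\mathbf 1_H(z)-\mathbf 1_H(x^+)\big).$$
It differs from $v_f$ by at most $2T$. The logistic and hinge losses are 1-Lipschitz in the supremum norm, and the top-1 loss is at most one. So the loss of $f^H$ is always at most $3\mathcal B$. The event $X^+\in H$ therefore contributes at most $3\mathcal B\,\bar{\mathcal D}(H)$.

If $X^+\notin H$, the negatives outside $H$ keep their margins. The expected loss against these negatives alone is at most the first term of the bound. Each negative in $H$ has margin at least $T-\Gamma$ and adds at most $\phi(T-\Gamma)\le1/(ek)$. Since $\bar{\mathcal D}_r\le2\bar{\mathcal D}$, there are at most $2k\bar{\mathcal D}(H)$ such negatives on average. Finally, $2/e\le\mathcal B$. ∎

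In the rest of this section we fix $f$, the first part and a level $a$. We drop the index $a$ from $\Phi$, $\psi$ and $G$.

**Lemma B.2 (Stability).** *Let $Z$ and $Z'$ be datasets of size $m$ that agree except possibly in one query and in the first negative. Let $\lambda\ge8\mathcal B$. Let $K'$ be the largest minimizer for $Z'$ at price $\lambda$, and $K$ the largest minimizer for $Z$ at price $\beta\lambda$. Then $K'\subseteq K\cup\{1\}$. If all negatives agree, then $K'\subseteq K$.*

*Proof.* Put $D=K'\setminus(K\cup\{1\})$, or $D=K'\setminus K$ if all negatives agree. Primes refer to $Z'$. Let
$$\Delta=G(K\cup D)-G(K)=\frac1{m^2}\sum_{j\in D}\sum_{i=1}^m\int_0^1\psi(q_i,\xi_j\mid\mu_K+u\mu_D)\,du.$$
The quantity $\Delta'=G'(K')-G'(K'\setminus D)$ has the same form, with $q_i'$ in place of $q_i$ and $\mu'_{K'\setminus D}$ in place of $\mu_K$. Moreover, $\mu'_{K'\setminus D}\le\mu_K+\delta_{\xi_1'}/m$.

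Apply Lemma A.1(c) to the common queries, and use $0\le\psi\le2k\mathcal B$ for the remaining one. This gives
$$\Delta'\ge\Big(1-\frac{4k}m\Big)\Delta-\frac{(12+2k)\mathcal B\,|D|}{m^2}.$$
Optimality of $K'$ gives $\Delta'\le\lambda|D|/m$. Since $(12+2k)\mathcal B\le k\lambda$ and $k/m\le1/10$,
$$\Delta\le\frac{1+k/m}{1-4k/m}\cdot\frac{\lambda|D|}m\le\frac{\beta\lambda|D|}m.$$
Thus $K\cup D$ is also a minimizer for $Z$ at price $\beta\lambda$. Maximality of $K$ forces $D=\emptyset$. ∎

**Proposition B.3.** *Suppose that $k\rho_r\le a$ for all $r\in\mathcal C_a$. Run the procedure with virtual partners, so that Step 2 never stops. Then*
$$\mathbb E\Big[\mathbb E_{q\sim Q}\Phi_a(q,P_{H_a^c})+4\mathcal B\,\bar{\mathcal D}(H_a)\Big]\le J_{a,m}(f)+\frac{160\,\mathcal Bk}m.$$

*Proof.* Write $\Phi(\mu)$ and $\psi(\xi\mid\mu)$ for averages over $q\sim Q$. For each integer $s\ge0$, let $K_s$ be the largest minimizer at price $\lambda_s=24\mathcal Ba\beta^s$, and put $\mu_s=\mu_{K_s}$. Define
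$$\alpha_s=\mathbb E\,G(K_s),\qquad\chi_s=\mathbb E\int\psi(\xi\mid\mu_s)\,d\mu_s(\xi),\qquad\vartheta_s=1-\frac{\mathbb E|K_s|}m.$$
By Lemma A.1(a) and (b), $\alpha_s,\chi_s\in[0,2\mathcal B]$. Fix the value $s\ge1$ drawn in Step 3. By Lemma A.1(a), the left side of the proposition is at most
$$\mathbb E\,\Phi(\mu_s)-\chi_s+\mathbb E\big[\psi(\xi\mid\mu_s)\mathbf 1\{z\notin H_a\}+4\mathcal B\,\mathbf 1\{z\in H_a\}\big],\tag{5}$$
where $\xi=(z,y)\sim P$ is independent of everything else.

**(i) Ignoring the label.** Condition on $Z$ and $\xi$. Write $\psi=\psi(\xi\mid\mu_s)$ and $\psi^\circ=\psi((z,0)\mid\mu_s)$. Only queries of class $y$ distinguish these two numbers, so
$$\psi\le\psi^\circ\le\psi+2k\mathcal B\rho_y\mathbf 1\{y\in\mathcal C_a\}\le\psi+2\mathcal Ba.$$
The statistic in Step 4 has mean $\psi^\circ$ and variance at most $2k\mathcal B\psi^\circ/m$. Its threshold is $\lambda_0/2$. There are three cases.

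- If $\psi<4\mathcal B$, then $\psi^\circ\le\lambda_0/4$. Chebyshev's inequality gives $\mathbb P(z\in H_a)\le k/(3m)$.
- If $4\mathcal B\le\psi\le\lambda_0$, the bracket in (5) is at most $\psi$ whatever the decision.
- If $\psi>\lambda_0$, Chebyshev's inequality gives $\mathbb P(z\notin H_a)\le8k\mathcal B/(m\psi^\circ)$.

In each case the conditional mean of the bracket is at most $\min(\psi,\lambda_0)+8\mathcal Bk/m$.

**(ii) Replacing a negative.** Let $Z'$ be $Z$ with $\xi_1$ replaced by $\xi$. Lemma B.2 gives $\mu'_{s-1}\le\mu_s+\delta_\xi/m$. By Lemma A.1(c) and $(1-4k/m)^{-1}\le\beta$,
$$\min\big(\psi(\xi\mid\mu_s),\lambda_0\big)\le\beta\Big[\psi(\xi\mid\mu'_{s-1})+\frac{12\mathcal B}m\Big]\mathbf 1\{1\in K'_{s-1}\}+\lambda_0\mathbf 1\{1\notin K'_{s-1}\}.$$
The dataset $Z'$ has the same law as $Z$, and its negatives are exchangeable. The right side therefore has expectation at most
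$$\beta\big(\chi_{s-1}+12\mathcal B/m\big)+\lambda_0\vartheta_{s-1}\le\chi_{s-1}+\lambda_0\vartheta_{s-1}+32\mathcal Bk/m.$$

**(iii) Replacing a query.** Let $Z''$ be $Z$ with $q_1$ replaced by an independent $q\sim Q$. Lemma B.2 gives $K_s\subseteq K''_{s+1}$. By monotonicity and exchangeability of the queries,
$$\mathbb E\,\Phi(\mu_s)=\mathbb E\,\Phi(q,\mu_s)\le\mathbb E\,\Phi(q,\mu''_{s+1})=\alpha_{s+1}.$$

**(iv) Averaging over the price.** Since $\lambda_0\le\lambda_{s-1}\le24e\mathcal Ba\le66\mathcal Ba$, we have $\alpha_{s-1}+\lambda_0\vartheta_{s-1}\le J_{a,m}(f)$. Hence (5) is at most
$$J_{a,m}(f)+(\alpha_{s+1}-\alpha_{s-1})+(\chi_{s-1}-\chi_s)+40\mathcal Bk/m.$$
Both differences telescope when we average over $s\in\{1,\dots,s_*\}$. Together they contribute at most $6\mathcal B/s_*\le120\mathcal Bk/m$. ∎

**Lemma B.4.** *If $m\le n$, then $J_{a,m}(f)\le J_{a,n}(f)$.*

*Proof.* Take a dataset of size $n$ with optimal set $K$. Independently select $m$ of its queries and $m$ of its negatives uniformly at random. Keep the selected negatives that lie in $K$. The kept measure has mean $\mu_K$, and the expected deleted fraction is unchanged. By concavity of $\Phi_a$, the expected objective is at most the value of the larger problem. ∎

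## C. Concentration of the Trimmed Risk

**Proposition C.1.** *Fix the first part of the calibration sample. Let $n=\lfloor N/4\rfloor$ and $Z\sim Q^{\otimes n}\otimes P^{\otimes n}$. For every $A>0$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_a\big[J_{a,n}(f)-V_a(f;Z)\big]\le2\eta+C\mathcal B\Big[\frac{Ad}n+\sum_r\rho_r\min\Big(1,\frac{a_r}A\Big)\Big].$$

*Proof.* A level $a>A$ contributes at most $J_{a,n}(f)\le2\mathcal B\rho(\mathcal C_a)$, which the bound covers. It remains to treat $W_f=\sum_{a\le A}V_a(f;\cdot)$, and we may assume $A\ge1$.

**Symmetrization.** Let $Z'$ be an independent copy of $Z$. For uniform $\sigma\in\{\pm1\}^{2n}$, let $Z_\sigma$ take each of its $2n$ entries from $Z$ or $Z'$ according to $\sigma$. By Jensen's inequality and symmetry,
$$\mathbb E\sup_f\big[\mathbb EW_f-W_f(Z)\big]\le\mathbb E\sup_f\big[W_f(Z_\sigma)-W_f(Z_{-\sigma})\big].$$
Condition on $(Z,Z')$, which involves at most $6n\le2N$ inputs. Each query belongs to at most one level. By Lemma A.1(d), we may therefore replace $\mathcal F$ by a class $\mathcal F_0$ of size at most $e^d$, at cost $2\eta$. Let $n_a$ be the number of queries of level $a$ in $Z$ and $Z'$ together. Then $V_a(f;Z_\sigma)\le2\mathcal Bn_a/n$.

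**Deleting a query.** Dropping one query, with the normalization unchanged, decreases $W_f$ by an amount in $[0,2\mathcal B/n]$. The amount is zero unless the query belongs to a level $a\le A$.

**Deleting a negative.** For $I\subseteq[n]$, put
$$V_a[I]=\min_{K\subseteq I}\big\{G_a(K)+66\mathcal Ba\,(|I|-|K|)/n\big\}.$$
This function vanishes at $\emptyset$, and its increments lie in $[0,66\mathcal Ba/n]$. It is also submodular. Indeed, if $K$ and $K'$ are optimal for $I$ and $I'$, use $K\cup K'$ for $I\cup I'$ and $K\cap K'$ for $I\cap I'$.

Let $\Delta_{a,j}$ be the decrease of $V_a$ when $j$ is removed from $[n]$. Submodularity gives $\sum_j\Delta_{a,j}\le V_a(f;Z_\sigma)\le2\mathcal Bn_a/n$. Since the levels are powers of two,
$$\sum_j\Big(\sum_{a\le A}\Delta_{a,j}\Big)^2\le2\sum_j\sum_{a\le A}\Delta_{a,j}\sum_{a'\le a}\Delta_{a',j}\le\frac{528\,\mathcal B^2}{n^2}\sum_{a\le A}a\,n_a.$$

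**Conclusion.** As a function of $\sigma$, each $W_f(Z_\sigma)$ thus satisfies Lemma E.1 with
$$b=\frac{132\,\mathcal BA}n,\qquad v=\frac{532\,\mathcal B^2}{n^2}\sum_{a\le A}a\,n_a.$$
The variables $W_f(Z_\sigma)$ and $W_f(Z_{-\sigma})$ have the same conditional mean. Applying the lemma with each sign bounds the expected maximum of their difference by $2bd+2v/b$. Finally, $\mathbb En_a=2n\rho(\mathcal C_a)$. ∎

**Proposition C.2.** *With $n=\lfloor N/4\rfloor$, and with the expectation taken over both $S$ and the first part,*
$$\mathbb E\sup_{f\in\mathcal F}\Big[\sum_aJ_{a,n}(f)-U_N^{\mathrm{hl}}(f)\Big]\le2\eta+C\mathcal B\Big[\mathcal E_\rho+\frac1{\sqrt m}+\frac Rn\Big].$$

*Proof.* Shuffle $S$ uniformly. Use $n$ points as anchors, the next $2n$ as a reservoir, and the next $n$ as negatives. With virtual partners this yields $Z\sim Q^{\otimes n}\otimes P^{\otimes n}$.

Let $r_i$ be the class of query $i$, and let $M_r$ count the negatives whose label is not $r$. Call $i$ *usable* if its positive is real and $M_{r_i}\ge k$. For usable $i$, let $U_i(f)$ be its average loss over all $k$-subsets of those $M_{r_i}$ negatives. Otherwise put $U_i(f)=0$.

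The event that $r_i=r$ and $i$ is usable depends only on which positions hold class $r$. Given $S$ and those positions, the points inside and outside class $r$ are ordered uniformly and independently. Hence
$$\mathbb E[U_i(f)\mid S]=\sum_r\mathbb P(r_i=r,\ i\text{ usable}\mid S)\,U_{\Theta_r}(f)\le U_N^{\mathrm{hl}}(f).\tag{6}$$

By Maclaurin's inequality, the average product over $k$-subsets of nonnegative numbers is at most the $k$-th power of their mean. Applied inside (3), it gives $\Phi^{n/M_{r_i}}(q_i,\mu_{[n]})\le U_i(f)\le\mathcal B$ for usable $i$. Now take $K=[n]$ in (4) and use Lemma A.1(b). We obtain
$$\sum_aV_a(f;Z)\le\frac1n\sum_iU_i(f)+\mathrm{Err},\qquad\mathrm{Err}=\frac{\mathcal B}n\sum_i\Big(\Big|\frac{c_{r_i}M_{r_i}}n-1\Big|+2\cdot\mathbf 1\{i\text{ not usable}\}\Big).\tag{7}$$
The term $\mathrm{Err}$ does not depend on $f$. Three estimates control its mean.

- Since $M_r\sim\mathrm{Bin}(n,1-\rho_r)$, Lemma A.2(d) gives $\mathbb E|c_rM_r/n-1|\le2/\sqrt m+1/\sqrt n$.
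- Since $k\le n/10$, Chebyshev's inequality gives $\mathbb P(M_r<k)\le2/n$.
- Let $D_r$ be the number of anchors of class $r$ minus the number of reservoir points of class $r$. It has mean $-n\rho_r$ and variance at most $3n\rho_r$. For $\rho_r>0$, the inequality $(D_r)_+\le(D_r+n\rho_r)^2/(4n\rho_r)$ gives $\mathbb E(D_r)_+\le3/4$. So at most $R$ positives are virtual on average.

Thus $\mathbb E\,\mathrm{Err}\le C\mathcal B(m^{-1/2}+R/n)$. By (6), (7) and Jensen's inequality, the left side of the proposition is at most
$$\mathbb E\sup_f\sum_a\big[J_{a,n}(f)-V_a(f;Z)\big]+\mathbb E\,\mathrm{Err}.$$
Apply Proposition C.1. By concavity and Lemma A.2(d), $\mathbb E\min(1,a_r/A)\le8\min(1,(1+k\rho_r)/A)$. Taking the infimum over $A$ completes the proof. ∎

## D. Proof of the Main Results

### D.1 Proof of Theorem 4.1 and Corollary 4.3

*Proof of Theorem 4.1.* The actual procedure agrees with the version using virtual partners unless Step 2 stops. All risks are at most $3\mathcal B$. By Lemma A.2(a) and (b), at cost $C\mathcal BR/m$ we may use virtual partners and restrict to the event that $k\rho_r\le a_r$ for all frequent classes. This event depends only on the first part.

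Lemmas B.1 and A.1(b), together with $P_{H^c}\le P_{H_a^c}$, give
$$\mathrm L_\phi(\widehat f^H)\le\sum_a\Big[\mathbb E_q\Phi_a(q,P_{H_a^c})+4\mathcal B\,\bar{\mathcal D}(H_a)\Big]+\mathcal B\sum_r\rho_r\big(|c_r-c_r^*|+\mathbf 1\{m_r<h\}\big).$$
The function $\widehat f$ is independent of the calibration sample. Condition on $\widehat f$ and the first part, and apply Proposition B.3 and Lemma B.4 to each of the $\mathcal O(\ln m)$ nonempty levels. Using Lemma A.2(c) and (d), and $J_{a,n}\ge0$, we get
$$\mathbb E\,\mathrm L_\phi(\widehat f^H)\le\mathbb E\sum_aJ_{a,n}(\widehat f)+C\mathcal B\Big[\frac1{\sqrt m}+\frac{(R+k)\ln m}m\Big].$$
Proposition C.2 now gives the stated bound. The last claim follows from (1). ∎

*Proof of Corollary 4.3.* The lower bound is Theorem 4.2. The upper bound is trivial if $N<200k$. Otherwise, minimize $U^{\mathrm{hl}}$ on $\lceil N/2\rceil$ points and calibrate with $m=\lfloor N/20\rfloor$. Halving $N$ at most doubles $\mathcal E_\rho$, and (2) absorbs the term $m^{-1/2}$.

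For the last claim, if $N\le d$ then $\mathcal E_\rho=1$ by (2). If $N>d$, then $\ln N\le C\ln(2d)\sqrt{N/d}$, so the additive term is at most $C\sqrt{d/N}\le C\mathcal E_\rho$. ∎

### D.2 Proof of Theorem 4.2

**Cells.** Scan the classes in decreasing order of probability. Group consecutive classes into *cells*, closing a cell as soon as its mass reaches $1/(4k)$. Stop as soon as the closed cells have total mass at least $1/4$. Let their masses be $w_1,\dots,w_L$.

A cell with several classes has mass below $1/(2k)$, and each of its classes has mass below $1/(4k)$. The cells have total mass at most $1/2$, because either the first is a single class of mass at least $1/4$, or all have mass below $1/4$. Hence $L\le2k$. The remaining classes form the *background*, which has mass $w_0\ge1/2$.

**Perturbation sizes.** We claim that there are $t_1,\dots,t_L\in[0,1]$ with
$$\sum_{\ell\ge1}t_\ell^2\le\frac{kd}N,\qquad W:=\sum_{\ell\ge1}w_\ell t_\ell\ge\frac{\mathcal E_\rho}{21}.\tag{8}$$
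If $L\le kd/N$, take $t_\ell=1$ and use $\mathcal E_\rho\le1$. Otherwise take $t_\ell=\min(1,kw_\ell/A)$, with $A$ chosen so that $\sum t_\ell^2=kd/N$. Then $w_\ell\ge At_\ell/k$, so $W\ge Ad/N$.

A class $r$ in cell $\ell$ satisfies $1+k\rho_r\le5kw_\ell$. The cells therefore contribute at most $5W$ to the sum in Definition 3.3. They contain the most probable classes and have mass at least $1/4$, so the whole sum is at most $20W$. This proves (8). Put $\gamma_\ell=t_\ell/2$ and $\pi=1/(200k)$, and note that $\pi\le w_\ell/50$.

**Distributions.** The input space is the disjoint union of the regions
$$\mathcal X_\ell=\{\ell\}\times[d]\times\{\pm1\}\times[M],\qquad\ell=0,\dots,L,$$
where $M$ is a large integer. For $\sigma\in\{\pm1\}^d$ and $x=(\ell,j,b,i)$, put $e_\sigma(x)=b\sigma_j$. Let $\mathcal U_\ell$ be uniform on $\mathcal X_\ell$. Every class in cell $\ell$ has distribution $\mathcal U_\ell$. Every background class has distribution
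$$\mathcal D_0^\sigma=(1-L\pi)\,\mathcal U_0+\pi\sum_{\ell\ge1}(1-\gamma_\ell e_\sigma)\,\mathcal U_\ell.$$
Let $P_\sigma$ be the resulting law of a labeled point. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$N\,\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{Nw_0\pi}d\sum_\ell\gamma_\ell\ln\frac{1+\gamma_\ell}{1-\gamma_\ell}\le\frac{3N\pi}d\sum_\ell\gamma_\ell^2\le\frac3{200}.$$
Pinsker's inequality gives
$$\mathrm{TV}(P_\sigma^{\otimes N},P_{\sigma'}^{\otimes N})\le1/4.\tag{9}$$

For a class $r$ in cell $\ell$, a negative falls in $\mathcal X_\ell$ with probability
$$p_r=\frac{w_\ell-\rho_r+w_0\pi}{1-\rho_r}\le\frac4{7k}+\pi\le\frac1k.$$
Its conditional law there is $(1-\gamma_r'e_\sigma)\,\mathcal U_\ell$ for some $\gamma_r'\in[0,\gamma_\ell]$, and
$$p_r\gamma_r'=\frac{w_0\pi\gamma_\ell}{1-\rho_r}\ge\frac{\pi\gamma_\ell}2,\qquad(1-p_r)^{k-1}\ge\frac1e.\tag{10}$$
For a background class, the conditional law of a negative in $\mathcal X_\ell$ is likewise $(1-\gamma e_\sigma)\,\mathcal U_\ell$ for some $\gamma\in[0,\gamma_\ell]$.

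**Hypothesis class.** For a symmetric score matrix $\mathsf s$, let $\mathrm{Acc}_\sigma(\mathsf s)$ be the probability that the positive is ranked first. Ties are broken by independent uniform marks on the candidates. Let $f_\sigma$ be a representation whose Gram matrix maximizes $\mathrm{Acc}_\sigma$ among all Gram matrices. The maximum is attained because there are finitely many rankings. Put $\mathcal F=\{f_\sigma\}_\sigma$.

Adding a large multiple of the identity turns any symmetric matrix into a Gram matrix. This affects the outcome only if the anchor equals a candidate, which has probability at most $(k+1)/M$. So for every symmetric $\mathsf s$,
$$1-\mathrm L_\phi(f_\sigma)\ge\mathrm{Acc}_\sigma(\mathsf s)-(k+1)/M\quad\text{under }P_\sigma.\tag{11}$$

Now let $\mathsf s$ be the Gram matrix of the learner's output. Define $\mathsf s'$ by adding a constant $\Lambda$ on each block $\mathcal X_\ell\times\mathcal X_\ell$ with $\ell\ge1$. Define $\mathsf s''$ by instead replacing these blocks with $\Lambda+e_\sigma(x)+e_\sigma(z)$. Take $\Lambda$ so large that, under both matrices, an anchor in $\mathcal X_\ell$ with $\ell\ge1$ ranks its own region above all others.

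**Claim (i): $\mathrm{Acc}_\sigma(\mathsf s')\ge\mathrm{Acc}_\sigma(\mathsf s)$.** Anchors in $\mathcal X_0$ are unaffected. Fix an anchor $x\in\mathcal X_\ell$ with $\ell\ge1$. For independent $u'\sim\mathcal D_0^\sigma$ and $u\sim\mathcal U_\ell$, let $b(x)$ be the probability that $u'\notin\mathcal X_\ell$ and $u'$ beats $u$ under $\mathsf s(x,\cdot)$.

Suppose that $\mathsf s$ succeeds and $\mathsf s'$ fails. Then the positive lies outside $\mathcal X_\ell$, so its class is in the background. Moreover, some negative lies in $\mathcal X_\ell$, and the positive beats the first such negative under $\mathsf s$. All the conditional laws on $\mathcal X_\ell$ are at most $\frac32\mathcal U_\ell$. This event, with anchor $x$, therefore has probability at most $\frac94w_0\pi\,\mathcal U_\ell(x)\,b(x)$.

Conversely, $\mathsf s$ fails and $\mathsf s'$ succeeds when the class is in cell $\ell$, no negative lies in $\mathcal X_\ell$, and the first negative comes from the background and beats the positive under $\mathsf s$. By (10), this event, with anchor $x$, has probability at least $w_\ell w_0\,\mathcal U_\ell(x)\,b(x)/e$. Since $\frac94\pi\le w_\ell/e$, the claim follows.

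**Claim (ii): for uniform $\sigma$, $\mathbb E[\mathrm{Acc}_\sigma(\mathsf s'')-\mathrm{Acc}_\sigma(\mathsf s')]\ge W/40000$.** The two outcomes can differ only if the anchor and the positive lie in the same region $\mathcal X_\ell$ with $\ell\ge1$. In that case only the negatives in $\mathcal X_\ell$ matter. Let $J$ be their number.

First suppose that the class is in the background. Anchor and positive then both lie in $\mathcal X_\ell$ with probability $\pi^2$. If the positive had the same conditional law as the $J$ negatives, every score would succeed with probability $1/(J+1)$. The two laws are within $\gamma_\ell/2$ in total variation. This case therefore contributes at least $-\pi^2\gamma_\ell$.

Now suppose that the class $r$ is in cell $\ell$. Given the $J+1$ candidates in random order, the posterior probability that $z$ is the positive is proportional to $1/(1-\gamma_r'e_\sigma(z))$. Hence $\mathsf s''$ is optimal for every value of $J$, and it suffices to count the gain when $J=1$. Given $J=1$ and the anchor $x$, the success probability of any score is
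$$\tfrac12+\gamma_r'\,\mathbb E_{z\sim\mathcal U_\ell}\big[e_\sigma(z)\,\mathrm{rk}(x,z)\big],\qquad\mathrm{rk}(x,z)=\mathbb P_{u\sim\mathcal U_\ell}(z\text{ beats }u).$$
For $\mathsf s''$ we have $\mathrm{rk}=\frac12+\frac14e_\sigma(z)$, so the expectation equals $\frac14$. For $\mathsf s'$, the number $\mathrm{rk}(x,z)\in[0,1]$ depends only on the learner's output. By (9), the expectation is then at most $\frac18$ after averaging over $\sigma$ and the sample. By (10), cell $\ell$ contributes at least
$$\sum_{r\text{ in cell }\ell}\rho_r\,kp_r(1-p_r)^{k-1}\,\frac{\gamma_r'}8\ge\frac{k\pi\,w_\ell\gamma_\ell}{16e}.$$
Since $\pi^2\le k\pi w_\ell/100$ and $1/(16e)\ge2/100$, the total is at least $\frac{k\pi}{100}\sum_\ell w_\ell\gamma_\ell=W/40000$.

**Conclusion.** Apply (11) to $\mathsf s''$ and combine the two claims with (8). The expected excess risk, averaged over $\sigma$, is at least $\mathcal E_\rho/840000-(k+1)/M$. This exceeds $10^{-6}\mathcal E_\rho$ for large $M$. ∎

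### D.3 Proof of Theorem 4.4

Use the regions $\mathcal X_r=\{r\}\times[d]\times\{\pm1\}$, with $e_\sigma(r,j,b)=b\sigma_j$. Let $\mathcal U_r$ be uniform on $\mathcal X_r$, and let $\mathcal V_r^\sigma$ be uniform on its points with $e_\sigma=-1$. Put
$$\mathcal D_r=\Big(1-\frac{R-1}k\Big)\mathcal U_r+\frac1k\sum_{y\ne r}\mathcal V_y^\sigma.$$
In a tuple of class $r$, the number of negatives in $\mathcal X_r$ is $J\sim\mathrm{Bin}(k,1/k)$, and these negatives have law $\mathcal V_r^\sigma$. Call the tuple *clean* if its anchor and positive lie in $\mathcal X_r$. This fails with probability at most $2R/k$.

Let $\phi_J$ be the loss at $J$ zero margins. Then $\phi_J\le J$ and
$$0.43\le(1-1/e)\ln2\le\mathbb E\phi_J\le1.$$

**The comparator.** For $x\in\mathcal X_r$, let $f_\sigma(x)$ be the $r$-th basis vector multiplied by $\sqrt{\ln(100k)}\,(3+e_\sigma(x))/2$. In a clean tuple every margin is at least $\ln(100k)$, with one exception: the $J$ negatives in $\mathcal X_r$ have margin zero when $e_\sigma(X^+)=-1$. A margin of at least $\ln(100k)$ adds at most $1/(100k)$ to the loss. Hence
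$$\mathrm L_\phi(f_\sigma)\le\tfrac12\mathbb E\phi_J+0.01+2R\mathcal B/k,\qquad\mathcal B\le C\ln k.$$

**The learner.** Let $\sigma$ be uniform. Let $I$ be the set of indices $j$ of the training points that lie outside the region of their own class. Then $\mathbb E|I|\le NR/k\le d/C_0$. Given the sample, the signs $\sigma_j$ with $j\notin I$ remain independent and uniform.

Consider a clean test tuple. Discard the negatives outside $\mathcal X_r$, which can only lower the loss. Given $J$, the indices of the remaining $J+1$ candidates are distinct and outside $I$, except with probability at most $2(J+1)^2/C_0$.

On that event the candidates are exchangeable given the sample, the learner's output and the anchor. Every margin then has conditional mean zero. By convexity, the conditional expected loss is at least $\phi_J$. Since $\mathbb E[J(J+1)^2]\le C$,
$$\mathbb E\,\mathrm L_\phi(\widetilde f)\ge\mathbb E\phi_J-2R/k-C/C_0.$$
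Using $k\ge C_0R\ln k$, the average excess risk is at least $0.215-0.01-C/C_0$. This is at least $1/10$ when $C_0$ is large enough. ∎

## E. A Classic Concentration Result

The following is a standard consequence of the entropy method, included for completeness.

**Lemma E.1.** *Let $W_1,\dots,W_M$ be bounded functions of the same finite family of independent variables, with $M\le e^d$. Suppose that for each $l$ and $i$ there is a function $W_l^{(i)}$, not depending on the $i$-th variable, such that*
$$0\le W_l-W_l^{(i)}\le b,\qquad\sum_i\big(W_l-W_l^{(i)}\big)^2\le v.$$
*Then $\mathbb E\max_l\pm(W_l-\mathbb EW_l)\le bd+v/b$ for either choice of sign.*

*Proof.* Write $W=W_l$ and $\varphi(x)=e^x-x-1$. Theorem 6.6 of Boucheron et al. (2013) states that, for every real $u$,
$$u\,\mathbb E[We^{uW}]-\mathbb E[e^{uW}]\ln\mathbb E[e^{uW}]\le\sum_i\mathbb E\big[e^{uW}\varphi\big(-u(W-W^{(i)})\big)\big].$$
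Let $\Psi(u)=\ln\mathbb Ee^{u(W-\mathbb EW)}$. Since $\varphi(x)\le x^2$ on $[-1,1]$, we get $(\Psi(u)/u)'\le v$ for $0<|u|\le1/b$. Integrating from zero gives $\Psi(\pm1/b)\le v/b^2$. By Jensen's inequality,
$$\mathbb E\max_l\pm(W_l-\mathbb EW_l)\le b\ln\sum_l\mathbb E\,e^{\pm(W_l-\mathbb EW_l)/b}\le bd+v/b.\qquad∎$$
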